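# A Majority Threshold for Hidden Bidding Clubs in Symmetric First-Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A *bidding club* is a group of agents whose coordinator collects their valuations, bids on their behalf and arranges side payments. We ask which auctions leave no room for such a club. Valuations are private and i.i.d. with a smooth, log-concave distribution function, and the reserve price is binding. Outsiders do not observe the club and bid competitively. An invited agent who knows his valuation can refuse and obtain his competitive payoff.

We show that in the sealed-bid first-price auction with $n$ agents, a club of $k$ can make a profit if and only if $k>(n+1)/2$, even though it can enforce bids and freely transfer money and the good. As $n$ grows, a club that leaves out at least two agents can take only an exponentially small amount. Among auctions with the same allocation in which only the winner pays and the price is nondecreasing in the losers' valuations, only the first-price rule withstands all clubs of two. Finally, we give an exact condition under which some auction with the same allocation and revenue withstands all clubs up to a given size at once. It holds whenever every club leaves out, in expectation, at least three agents whose valuations exceed the reserve.

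## 1 Introduction

First-price auctions are widely thought to resist collusion. The usual explanation concerns enforcement: a cartel wants to bid low, and its members are then tempted to outbid it. This says nothing about a cartel that can bind its members. Leyton-Brown, Shoham and Tennenholtz (2002) studied such cartels under the name *bidding clubs*. They described a protocol by which clubs of any size profit when the auctioneer announces the number of bidders. They also asked how an auctioneer could disrupt clubs, and both of their remedies work by weakening enforcement.

In this paper enforcement is perfect. We ask whether the auction itself can make clubs unprofitable when the auctioneer does not know who belongs to them. For symmetric agents, and for hidden clubs that may be refused without penalty, we determine how far this is possible. The ordinary sealed-bid first-price auction turns out to play a special role.

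### 1.1 Related Work

#### 1.1.1 Collusion in Second-Price Auctions

Graham and Marshall (1987) and Mailath and Zemsky (1991) show that any group of bidders can collude profitably in a second-price auction. The group withdraws all but its highest bid, which lowers the price and leaves the allocation unchanged.

#### 1.1.2 Collusion in First-Price Auctions

McAfee and McMillan (1992) solve the case of a cartel containing every bidder. The enforcement argument goes back to Robinson (1985) and is developed by Marshall and Marx (2007) and by Lopomo, Marx and Sun (2011). Marshall and Marx also show that a partial cartel which controls its members' bids can suppress all competition among them.

It is not new that members with high valuations may dislike a particular cartel mechanism; see that paper and, for common values, Hendricks, Porter and Tan (2008). Our first theorem covers all cartel mechanisms and identifies the size at which this obstacle disappears.

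#### 1.1.3 Other Work on Collusion

The closest work is by Che and Kim (2009) and Pavlov (2008), who use the private information within a cartel to defeat it. Che and Kim show that the optimal revenue remains attainable if, for example, one bidder is outside the cartel. These auctions are designed for a given cartel structure, whereas we require one auction to work against many. Che and Kim (2006) need less knowledge of the cartel, but there agents collude only after committing to participate.

Our solution concept follows the weak collusion-proofness of this literature (Laffont and Martimort, 2000). The use of weighted virtual valuations in lemma 2 also comes from it, and from Myerson (1981) and Holmström and Myerson (1983).

Other models consider cartels without side payments (Che, Condorelli and Kim, 2018), without internal private information (Goldberg and Hartline, 2005), or based on information sharing (Gorelkina, 2018). Akbarpour and Li (2020) single out the first-price auction through a different property, the auctioneer's incentive to follow the rules.

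### 1.2 Distinguishing Features of our Model

1. The auctioneer does not know which agents may form a club.
2. A club controls its members' bids, may keep members out of the auction, and may transfer money and the good.
3. The number of agents who bid is stochastic, so a missing bid is no evidence of collusion.

Our environment differs from that of Leyton-Brown et al. There is a fixed pool of potential bidders and a reserve price, and an invitation carries no information about the strength of the competition. We also ask whether a club can upset competitive bidding, while they construct an equilibrium in which collusion is anticipated.

### 1.3 Bidding Clubs at a Glance

A coordinator privately invites some agents, who already know their valuations. If all accept, they report their valuations and the coordinator acts for them. If anyone refuses, the club dissolves and everyone bids competitively with unchanged beliefs. We keep the three requirements of Leyton-Brown et al.:

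1. Refusal carries no penalty.
2. The coordinator makes money.
3. All invited agents want to join, although there is only one auction.

An auction *withstands* a set of agents if no protocol for that set meets these requirements.

### 1.4 Overview

Sections 2 to 4 define auctions and clubs. Sections 5 and 6 prove the following results, for $n\ge3$ risk-neutral agents with i.i.d. valuations, a smooth log-concave distribution function $F$, and a binding reserve $r$.

- The sealed-bid first-price auction withstands a set of $k$ agents if and only if $k\le(n+1)/2$ (theorem 1).
- For fixed $F$ and $r$, a club with $k\le n-2$ earns, and costs the auctioneer, an amount exponentially small in $n$ (theorem 2).
- Consider auctions with the same allocation in which only the winner pays. None has a higher threshold. If the price is nondecreasing in the losers' valuations, only the first-price rule withstands all pairs (theorem 3).
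- If losers may pay or be paid, explicit inequalities decide whether the same allocation and revenue can be protected from all clubs of size at most $\kappa$ (theorem 4). The answer is yes when $(n-\kappa)(1-F(r))\ge3$, and no when $\kappa=n$.

Sections 7 and 8 discuss the limits of these results and conclude.

## 2 Auction Model

### 2.1 The Economic Environment

There is one good and there are $n\ge3$ risk-neutral agents. Their private valuations are drawn independently from a distribution $F$ on $[0,1]$. We assume that $F$ is twice continuously differentiable on $(0,1]$, with density $f>0$ there. An atom at $0$ is allowed, and may be read as the probability that an agent is absent.

A reserve $r\in(0,1)$ is fixed throughout. An agent is *serious* if his valuation is at least $r$.

### 2.2 The Auction Mechanism

Each agent sends a message. The mechanism maps the messages to a lottery over allocations and to bounded payments of either sign. Every agent has a null message, with which he receives nothing and pays nothing. In a mechanism with several stages, a message is a complete plan. All maps are assumed measurable.

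### 2.3 The Bayesian Game

An *$r$-auction* is a mechanism together with a Bayes-Nash equilibrium, called *competitive*, that has two properties:

- Almost surely, the good goes to the agent with the highest valuation if he is serious, and is unsold otherwise.
- An agent with valuation $0$ has expected utility $0$.

We use the following fact (Myerson, 1981). Let $X(v)$ and $U(v)$ be an agent's probability of receiving the good and his expected utility when he truthfully reports $v$. Truthful reporting is optimal if and only if $X$ is nondecreasing and $U(v)=U(0)+\int_0^vX$.

Hence in every $r$-auction, agents below $r$ have $X^*=U^*=0$, and above $r$

$$X^*(v)=F(v)^{n-1},\qquad U^*(v)=\int_r^vF(u)^{n-1}\,du. \tag{1}$$

All $r$-auctions therefore have the same expected payments. If $F$ is atomless and $v-(1-F(v))/f(v)$ is strictly increasing and vanishes at $r$, the $r$-auctions are exactly the revenue-maximizing auctions (Myerson, 1981).

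## 3 First-Price Auctions

### 3.1 Sealed-bid first-price auctions

Each agent abstains or submits a bid in $[r,1]$. The highest bidder wins and pays his bid, with ties broken at random. For $v\ge r$ define

$$s(v)=\frac{U^*(v)}{F(v)^{n-1}},\qquad \beta(v)=v-s(v).$$

**Proposition 1** (Riley and Samuelson, 1981). *It is an equilibrium for serious agents to bid $\beta(v)$ and for the others to abstain.*

This is an $r$-auction. The bid shading $s$ satisfies $s(r)=0$, and

$$\beta'=(n-1)fs/F. \tag{2}$$

### 3.2 First-price auctions with participation revelation

Here agents register, the auctioneer announces the number $j$ who did so, and the registered agents bid. The same equilibrium analysis applies to $F$ conditioned on $[r,1]$. Serious agents register, and an agent with $v>r$ bids

$$\beta_j(v)=v-\int_r^v\Big(\frac{F(u)-F(r)}{F(v)-F(r)}\Big)^{j-1}du .$$

This is also an $r$-auction. Note that $\beta_j(v)$ is strictly increasing in $j$.

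## 4 Auction Model for Bidding Clubs

### 4.1 Protocols

Fix an $r$-auction and a set $C$ of $k\ge2$ agents. Agents outside $C$ follow the competitive equilibrium.

In a *protocol*, the members report valuations $v_C$ and the coordinator chooses their messages, possibly at random. He pays their bills to the auctioneer. If a member wins, the coordinator may give the good to any member or discard it. He then charges the members bounded amounts of either sign, which may depend on anything he has observed. By the revelation principle, nothing is lost by asking directly for valuations.

Given the reports, let $Q$ be the probability that the club wins, $T$ its expected bill, and $x_i$ the probability that member $i$ receives the good. Thus $\sum_ix_i\le Q$. Let $X_i$ and $U_i$ be member $i$'s interim allocation and utility.

A protocol is *truthful* if honest reporting is an equilibrium. It is *voluntary* if $U_i(v)\ge U^*(v)$ for all $i$ and $v$. The coordinator's expected profit is

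$$\pi=E\Big[\sum_{i\in C}v_ix_i-T\Big]-\sum_{i\in C}E\,U_i(v_i). \tag{3}$$

**Definition.** The auction *withstands* $C$ if every truthful, voluntary protocol for $C$ has $\pi\le0$.

To specify a truthful protocol it is enough to give the messages and the assignment of the good, provided each $X_i$ is nondecreasing. We then take $U_i(v)=\int_0^vX_i$ and charge $vX_i(v)-U_i(v)$.

The *competitive protocol* plays the members' equilibrium strategies and passes the outcome on to them. It has $\pi=0$ and $U_i=U^*$, and we mark its quantities with a star. We write

$$m=\max_{i\in C}v_i,\qquad q(v)=F(v)^{n-k},\qquad \rho_k=\frac{k-1}{n-k}\quad(k<n).$$

Almost surely $Q^*=q(m)$ if $m\ge r$, and $Q^*=0$ otherwise. The number $\rho_k$ is the ratio of a member's partners to his outside rivals, so $\rho_k\le1$ exactly when $k\le(n+1)/2$.

### 4.2 The Coordinator's Profit

Leyton-Brown et al. also require that the coordinator never lose money. A balancing argument in the style of d'Aspremont and Gérard-Varet (1979) shows that this makes no difference here.

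**Lemma 1.** *If a truthful, voluntary protocol has $\pi>0$, its charges can be changed so that it remains truthful, the coordinator earns exactly $\pi/2$ in every auction, and every type of every member strictly prefers to join.*

*Proof.* Let $P_i(v)=vX_i(v)-U_i(v)$, let $B$ be the realized bill, and put $Z=B+\pi-\sum_iP_i(v_i)$. Then $EZ=0$. Charge each member $P_i(v_i)$. In addition, choose two members, say 1 and 2, and charge them $Z-E[Z\mid v_1]$ and $E[Z\mid v_1]$ respectively. Each addition has mean zero whatever its payer reports, so incentives are unchanged. The charges sum to $B+\pi$. Now refund $\pi/(2k)$ to each member. ∎

Next we place weights on the members' participation constraints.

**Lemma 2.** *Let $\Lambda$ be the distribution function of a signed measure on $[0,1]$ with total mass one. Put $h(0)=0$, and $h=v+(F-\Lambda)/f$ on $(0,1)$. Every truthful protocol satisfies*

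$$\pi+\sum_{i\in C}\int(U_i-U^*)\,d\Lambda=E\Big[\sum_{i\in C}h(v_i)x_i-T\Big]-E\big[h(m)Q^*-T^*\big]. \tag{4}$$

*Proof.* We have $\int U_i\,d\Lambda=U_i(0)+\int_0^1X_i(1-\Lambda)\,dv$, and likewise for $F$. Therefore

$$\int U_i\,d\Lambda-E\,U_i=\int_0^1X_i(F-\Lambda)\,dv=E\big[(h(v_i)-v_i)x_i\big].$$

Sum over $i$ and add to (3). Then subtract the resulting identity for the competitive protocol. ∎

## 5 Bidding Clubs for First-Price Auctions

### 5.1 Assumptions

Let $\alpha=Ff'/f^2$. The function $F$ is *log-concave* if $F/f$ is nondecreasing on $(0,1]$, that is, if $\alpha\le1$. For the main theorem a weaker assumption suffices:

$$\alpha\le(n+1)/2\quad\text{on }[r,1]. \tag{A}$$

Every log-concave $F$ satisfies (A), and so does every $F$ of section 2.1 once $n$ is large enough.

Differentiating $F^n/f$ and $fs=fU^*/F^{n-1}$ gives

$$\frac{F(v)^n}{f(v)}=\frac{F(r)^n}{f(r)}+\int_r^v(n-\alpha)F^{n-1}du,\qquad (fs)'=f\Big[1-(n-1-\alpha)\frac{fU^*}{F^n}\Big]. \tag{5}$$

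Under (A), the first identity gives $fU^*/F^n<2/(n-1)$, so $\beta'<2$ by (2). Since $(n+1)/2\le n-1$, the second gives $(fs)'\le f$.

Under log-concavity, the first identity gives the stronger bounds

$$fU^*/F^n=fs/F<1/(n-1),\qquad \beta'<1. \tag{6}$$

### 5.2 A Technical Lemma

Let $k<n$, let $\tau^0$ be a number, and let $h$ be continuously differentiable on $[r,1]$ with $h(r)=r$. Consider the following pairs of winning probability and cost: the *losing option* $(0,\tau^0)$, and for each $y\in[r,1]$ the *option* $(q(y),\tau(y))$, where

$$\tau(y)=\tau^0+rq(r)+\int_r^yh\,dq. \tag{7}$$

We say that $C$ *faces the menu* $(\tau^0,h)$ if two conditions hold:

- Every profile of messages for $C$ wins with the same probability as one of these options, at a cost that is no lower.
- The competitive protocol takes option $m$ when $m\ge r$, and the losing option otherwise.

Extend $h$ by $h(v)=v$ below $r$, and define the *regret* of a pair $(Q,T)$ as

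$$R=[h(m)Q^*-T^*]-[h(m)Q-T].$$

By (7), the regret of an option is

$$R=\begin{cases}\int_y^m(h(m)-h)\,dq & \text{for option }y,\text{ if } m\ge r,\\[2pt] (h(m)-r)q(r)+\int_r^m(h(m)-h)\,dq & \text{for the losing option, if } m\ge r,\\[2pt] (r-m)q(r)+\int_r^y(h-m)\,dq & \text{for option }y,\text{ if } m<r.\end{cases} \tag{8}$$

The weights that correspond to $h$ in lemma 2 are $\Lambda=F-f\cdot(h-v)$ on $[r,1)$, with $\Lambda=F$ below $r$ and $\Lambda(1)=1$.

**Lemma 3.** *Suppose that $C$ faces the menu $(\tau^0,h)$, that $h$ is strictly increasing, and that $\Lambda$ is nondecreasing. Then the auction withstands $C$. Moreover, a truthful, voluntary protocol with $\pi=0$ almost surely takes the competitive option and assigns the good to the highest member, and it has $U_i=U^*$.*

*Proof.* Since $\Lambda$ is a probability distribution and the protocol is voluntary, the left side of (4) is at least $\pi$. Since $h$ is increasing and nonnegative, $\sum_ih(v_i)x_i\le h(m)Q$. So the right side is at most $-ER$. By (8), when $m\ne r$ every choice other than the competitive option has positive regret. Hence $\pi\le0$.

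If $\pi=0$, all these inequalities are equalities. The protocol then almost surely takes the competitive option and assigns the good to the highest member. Thus $X_i=X^*$ almost everywhere and $U_i-U^*$ is constant. Its integral against $\Lambda$ is zero, so the constant is zero. ∎

*Remark.* A coordinator gains $1-\Lambda(v)$ for each unit of allocation that he removes at type $v$. This takes a unit of utility from every higher type. He can restore it with a lump sum, at cost $1$, or by adding allocation at a lower type $u$, at cost $1-\Lambda(u)$. If $\Lambda$ is nonnegative and nondecreasing, neither method leaves him a profit.

### 5.3 The Majority Threshold

**Theorem 1.** *Consider the sealed-bid first-price auction and a set $C$ of $k\ge2$ agents.*

1. *If $k\le(n+1)/2$ and (A) holds, the auction withstands $C$. In every truthful, voluntary protocol that breaks even, the club's highest bid is almost surely the competitive one, and every member's utility is $U^*$.*
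2. *If $k>(n+1)/2$, the auction does not withstand $C$.*

*Proof.* Suppose $k<n$. Only the club's highest bid matters. The bid $\beta(y)$ wins with probability $q(y)$ at expected cost $\beta(y)q(y)$. A bid above $\beta(1)$ costs more than $\beta(1)$ and wins no more often. By (2),

$$(\beta q)'=\Big(\beta+\frac{n-1}{n-k}s\Big)q'=(v+\rho_ks)\,q'.$$

So $C$ faces the menu $(0,h_k)$, and on $[r,1)$

$$h_k=v+\rho_ks,\qquad \Lambda_k=F-\rho_kfs .$$

*Small clubs.* Let $\rho_k\le1$. Since $\beta'<2$, we have $h_k'=1+\rho_k(1-\beta')>0$. Since $(fs)'\le f$, we have $\Lambda_k'\ge(1-\rho_k)f\ge0$. Also $\Lambda_k$ is continuous at $r$ and jumps upward at $1$. Lemma 3 gives part 1.

*Large clubs.* Let $\rho_k>1$. By (5), the right derivative of $\Lambda_k$ at $r$ is $(1-\rho_k)f(r)<0$. So $\Lambda_k'<0$ on some interval $(r,r+\eta)$. Choose a smooth, nonzero function $D\ge0$ with compact support in that interval.

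For small $\varepsilon>0$, the function $X=X^*+\varepsilon D'$ is nondecreasing. For $m\ge r$, define $y(m)\in[r,1]$ by

$$F(m)^{k-1}q(y(m))=X(m).$$

Then $y(m)-m=O(\varepsilon)$ uniformly. Let the highest member bid $\beta(y(m))$ if he is serious, and let all other members abstain. Each member's interim allocation is $X$ and his utility is $U^*+\varepsilon D$, so the protocol is truthful and voluntary.

Apply lemma 2 with the signed weights $\Lambda_k$. By (8), the right side of (4) is $O(\varepsilon^2)$. Therefore

$$\pi=-k\varepsilon\int D\,\Lambda_k'\,dv+O(\varepsilon^2),$$

which is positive for small $\varepsilon$.

*The club of all agents.* If $k=n$, let only the highest member bid, and let him bid $r$ whenever he is serious. The allocation is unchanged and the bill falls, so $\pi>0$. ∎

Part 1 applies to any number of clubs at once. Suppose the agents are divided, independently of their valuations, into independent bidders and clubs of size at most $(n+1)/2$. If everyone else bids competitively, each coordinator can do no better than the competitive protocol. Competitive bidding is thus an equilibrium with correct beliefs, however the division is drawn. Under Myerson's condition in section 2.3, the auctioneer earns the optimal revenue in this equilibrium.

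### 5.4 How much can a large club take?

In a second-price auction, a club of $n-2$ agents that withdraws its losing bids earns an amount tending to $\int_r^1F^2\,dv>0$ as $n$ grows. The first-price auction behaves very differently.

**Theorem 2.** *Let $F$ be log-concave and fix $a\in(r,1)$. There are constants $K$ and $n_0$, depending only on $F$, $r$ and $a$, with the following property. In the sealed-bid first-price auction with $n\ge n_0$, every truthful, voluntary protocol with $k\le n-2$ and $\pi\ge0$ satisfies $\pi\le KF(a)^n$ and lowers expected revenue by at most $KF(a)^{n/2}$.*

*Proof.* We use $h_k$ and $\Lambda_k$ from theorem 1. By (6), $h_k'\ge1$ on $[r,1]$, so the regret $R$ computed with $h_k$ is nonnegative. Let $c=\min_{[r,1]}f$.

*Monotonicity above $a$.* The two identities in (5) combine to give

$$\frac{(fs)'(v)}{f(v)}=\frac{f(v)}{F(v)^n}\Big[\frac{F(r)^n}{f(r)}+\int_r^v\big(1+\alpha(v)-\alpha(u)\big)F(u)^{n-1}du\Big].$$

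Choose $\eta\in(0,a-r)$ so that $\alpha$ varies by at most $1/2$ on subintervals of $[r,1]$ of length $\eta$. Let $v\ge a$. By (6), the range $u\in[v-\eta,v]$ contributes at most $3/(2(n-1))$. The remaining terms are $O(\theta^n)$, where $\theta=\max_{v\in[a,1]}F(v-\eta)/F(v)<1$.

So for large $n$ we have $(fs)'\le2f/n$ on $[a,1]$. Since $\rho_k\le(n-3)/2$, the function $\Lambda_k$ is nondecreasing on $[a,1]$. By (6), $\Lambda_k(a)\ge F(a)/2>0$.

*The profit.* Let $\Lambda(v)=\Lambda_k(\max(v,a))$. This is a probability distribution function. Its function $h$ from lemma 2 equals $h_k$ on $[a,1)$. For $0<v<a$, log-concavity gives

$$h(v)=v+\frac{F(v)}{f(v)}\Big(1-\frac{\Lambda_k(a)}{F(v)}\Big)\le h_k(a).$$

Also $|h|\le1+1/c$ on $[r,1)$.

We split the right side of (4) according to $m$. When $m\ge a$, its integrand is at most $-R$. When $m<a$,

$$\sum_ih(v_i)x_i-T\le h_k(a)Q-T\le h_k(a)q(a)-\tau(a)\le(1+1/c)\,q(a),$$

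where the middle step holds because regret is nonnegative at valuation $a$. In the same case $T^*-h(m)Q^*\le(2+1/c)q(a)$. The event $m<a$ has probability $F(a)^k$, so

$$\pi+E[R\,\mathbf 1_{m\ge a}]\le(3+2/c)F(a)^n. \tag{9}$$

*The revenue.* Let $L$ be the auctioneer's expected loss given $m$ and the club's highest bid. If that bid falls from $b^*$ to $b$, counting abstention as $0$, then $L$ is the integral over $[b,b^*]$ of the distribution function of the highest outside bid. If the bid does not fall, $L\le0$. When $m<a$ we have $L\le q(a)$, which contributes at most $F(a)^n$ in expectation.

Let $m\ge a$, and suppose the club bids $\beta(y)$ with $y<m$. Since $\beta'<1$, we have $L\le\int_y^mq\,du$. Since $h_k'\ge1$,

$$R\ge\int_y^m(m-u)\,dq(u)=\int_y^m\big(q(u)-q(y)\big)du\ge c\int_y^m(u-y)q(u)\,du .$$

The last step uses $1-q(y)/q(u)\ge1-F(y)/F(u)\ge c(u-y)$. Splitting the integral of $q$ at $y+t$ gives $L\le t+R/(ct)$ for every $t>0$.

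If the club abstains, compare with $y=r$. The loss is larger by $rq(r)$, and by (8) the regret is larger by at least $(a-r)q(r)$.

So there is a constant $K'$ with $L\le t+K'R/t$ whenever $m\ge a$ and $0<t\le1$. Take $t=F(a)^{n/2}$ and apply (9). ∎

## 6 Bidding Clubs for Other Auctions

### 6.1 The Cost of Winning

Fix any $r$-auction. For $z\in[0,1]$, let $\Gamma_C(z)$ be the infimum of the club's expected bill over lotteries on its messages that win with probability $z$.

Such lotteries exist. Null messages give $z=0$. Competitive play gives $z=1$ when one member acts as type $1$ and the others act as freshly drawn types. Mixing these gives the other values. The function $\Gamma_C$ is bounded and convex, and $\Gamma_C(0)\le0$.

For every $\varepsilon>0$, a protocol can buy any measurable winning probability $Q(v_C)$ at cost at most $\Gamma_C(Q)+\varepsilon$. To see this, use the continuity of $\Gamma_C$ on $(0,1)$ to choose a fine grid that accumulates only at the endpoints. Fix a nearly optimal lottery at each grid point and endpoint, and mix neighbouring ones.

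**Lemma 4.** *If an $r$-auction withstands $C$, then $T^*=\Gamma_C(Q^*)$ almost surely. In particular, the members' total expected payment depends only on their highest valuation.*

*Proof.* By definition $T^*\ge\Gamma_C(Q^*)$. If the inequality is strict with positive probability, the coordinator can buy the same winning probabilities for less in expectation and give the good to the highest member. Utilities remain $U^*$, and $\pi>0$. ∎

### 6.2 Can another winner-pay auction do as well?

An $r$-auction is *winner-pay* if, in equilibrium, losers neither pay nor receive anything. Let $p_i(v_1,\dots,v_n)$ be the expected price when agent $i$ is serious and has the highest valuation. The auction is *monotone* if $p_i$ is nondecreasing in each $v_j$ with $j\ne i$. The second-price auction and both auctions of section 3 are monotone.

**Theorem 3.**

1. *If a monotone winner-pay $r$-auction withstands every pair of agents, then $p_i=\beta(v_i)$ almost surely.*
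2. *No winner-pay $r$-auction withstands any set of more than $(n+1)/2$ agents.*

*Proof.* Suppose a winner-pay $r$-auction withstands $C$. When $i\in C$ and $v_i=m>r$,

$$T^*=q(m)\,E[p_i\mid v_C,\ \text{all outsiders are below }m].$$

By lemma 4, this conditional expectation does not depend on the other members' valuations. Its average over those valuations is agent $i$'s expected price given that he wins, which is $\beta(m)$ by (1). Hence, almost surely,

$$E[p_i\mid v_C,\ \text{all outsiders are below }m]=\beta(m). \tag{10}$$

*Part 1.* Fix $i$ and $v_i=x>r$. Let $W=(W_j)_{j\ne i}$ be independent draws from $F$ conditioned to lie below $x$, and let $Z=p_i(x,W)$. For almost every $x$, equation (10) gives $E[Z\mid W_j]=\beta(x)$ for all $j$.

Let $Z'$ be the price after $W_j$ is replaced by an independent copy $W_j'$. By monotonicity,

$$|Z-Z'|=\operatorname{sgn}(W_j-W_j')\,(Z-Z').$$

Conditional on $(W_j,W_j')$, the right side has mean zero. So $Z=Z'$ almost surely. Replacing the coordinates one at a time shows that $Z$ almost surely equals an independent copy of itself. It is therefore the constant $\beta(x)$.

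*Part 2.* By (10) and lemma 4, $\Gamma_C(q(y))=\beta(y)q(y)$ for almost every $y\in(r,1)$. If $k=n$ this is impossible, because $q=1$ and $\beta$ is strictly increasing. If $k<n$ it holds for every such $y$, by continuity. When $k>(n+1)/2$, the club can then reproduce the profitable protocol of theorem 1 at arbitrarily small extra cost, a contradiction. ∎

**Corollary 1.** *The first-price auction with participation revelation withstands no set of two or more agents.*

*Proof.* Its price rises strictly with the number of serious losers, so (10) fails. ∎

The profitable protocol here is essentially that of Leyton-Brown et al.: register only the highest member, and charge him the price he would have paid had the others registered. Theorem 1 shows that in our environment small clubs owe their profit entirely to the announcement.

### 6.3 Can payments by losers do better?

Suppose the auctioneer knows only that no club has more than $\kappa$ members. For log-concave $F$, theorem 1 settles the case $\kappa=2$. The next theorem settles all other cases.

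**Theorem 4.** *Let $F$ be log-concave and $3\le\kappa\le n-1$. Some $r$-auction withstands every set of at most $\kappa$ agents if and only if*

$$\int_r^1(1-F^k)F^{n-k-1}\big(F-F(r)-\rho_\kappa fs\big)\,dv\ge0\qquad\text{for }k=2,\dots,\kappa. \tag{11}$$

*For $\kappa=n$ there is no such $r$-auction.*

*Proof.* Put $\bar g=(F-F(r))/(\rho_\kappa f)$ when $\kappa<n$. We first record an identity needed in both directions.

*An accounting identity.* Let $k<n$. Suppose that in some $r$-auction the competitive bill, averaged over sets of size $k$, is $\tau^0$ when $m<r$ and is given by (7) at $y=m$ otherwise, with $h=v+\rho_kg$ for some function $g$. Its expectation is

$$\tau^0+(1-F(r)^k)\,rq(r)+\int_r^1(1-F^k)(v+\rho_kg)\,dq .$$

This expectation is the same in every $r$-auction, and the first-price auction has $\tau^0=0$ and $g=s$. Subtracting gives

$$-\tau^0=(k-1)\int_r^1(1-F^k)F^{n-k-1}f\cdot(g-s)\,dv. \tag{12}$$

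Condition (11) says that the right side is nonnegative when $g=\bar g$.

**Sufficiency.** Define a price $p$ and a levy $\ell$ on $[r,1]$ by

$$p(r)=r,\qquad p'=(nv-\bar g-np)f/F,\qquad \ell'=(p+\bar g-v)f/F .$$

Choose the constant in $\ell$ so that $E\,\ell(\max(r,v_2,\dots,v_n))=0$. The auction is as follows.

1. Each agent reports a valuation or sends the null message.
2. If any message is null, there is no sale and there are no payments.
3. Otherwise let $y$ be the highest report. Every agent pays $\ell(\max(y,r))$.
4. If $y\ge r$, an agent who reported $y$ receives the good and also pays $p(y)$.

Consider $k<n$ agents facing truthful outsiders. If their highest report is $y\ge r$, they win with probability $q(y)$ and their expected bill is

$$\tau(y)=\big(p(y)+k\ell(y)\big)q(y)+k\int_y^1\ell\,dq .$$

If their highest report is below $r$, the bill is $\tau^0=\tau(r)-rq(r)$. Since $q'=(n-k)qf/F$,

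$$\tau'=(p'+k\ell')q+pq'=(v+\rho_k\bar g)\,q'.$$

For $k=1$ we have $\tau^0=0$ and $h(v)=v$, so (8) shows that truthful reporting is optimal. This is therefore an $r$-auction.

For $2\le k\le\kappa$, (11) and (12) give $\tau^0\le0$. Cancelling the auction is thus no better than the losing option, and the set faces the menu $(\tau^0,v+\rho_k\bar g)$. By log-concavity $\bar g$ is nondecreasing, so $h$ is strictly increasing. The weights on $[r,1)$ are

$$\Lambda=F-\frac{\rho_k}{\rho_\kappa}\big(F-F(r)\big).$$

They are nondecreasing because $\rho_k\le\rho_\kappa$, and they are continuous at $r$ and jump upward at $1$. Lemma 3 applies.

**Necessity.** Suppose an $r$-auction withstands every set of at most $\kappa$ agents, where now $3\le\kappa\le n$. For $2\le k\le\kappa$, let $\Gamma_k$ be the average of $\Gamma_C$ over sets of size $k$. By lemma 4, the average competitive bill is $\tau_k(m)$, where

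$$\tau_k(v)=\Gamma_k(0)\le0\ \text{ for }v<r,\qquad \tau_k(v)=\Gamma_k(F(v)^{n-k})\ \text{ for }v\ge r.$$

Put $c_k=(\tau_k(r)-\Gamma_k(0))/F(r)^{n-k}$. For $k<n$ and $v\in[r,1)$, let $H_k(v)$ be the right derivative of $\Gamma_k$ at $F(v)^{n-k}$. By convexity, $H_k$ is right-continuous and $c_k\le H_k(r)$.

Let $\tau_1$ be a single agent's interim payment. By (1), the corresponding quantities are $c_1=r$ and $H_1(v)=v$.

*Step 1: clubs of different sizes are linked.* Choose a set of size $k$ uniformly at random, and a member $i$ of it uniformly. Given $v_i=x$, the set's expected bill is

$$A_k(x)=\tau_k(x)F(x)^{k-1}+\int_x^1\tau_k\,dF^{k-1}.$$

This bill is also $i$'s own expected payment plus $k-1$ times that of a uniformly chosen other agent. So $A_k(x)$ is affine in $k$ for almost every $x$, and by right-continuity for every $x\in(0,1)$.

We have $dA_k=F^{k-1}d\tau_k$. The jump of $A_k$ at $r$ is therefore $F(r)^{n-1}c_k$. Its right derivative on $[r,1)$ is $(n-k)H_kF^{n-2}f$, or zero if $k=n$. Hence there are a number $\sigma$ and a function $g$, both independent of $k$, with

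$$c_k=r+(k-1)\sigma,\qquad (n-k)(H_k-v)=(k-1)g. \tag{13}$$

If $\kappa=n$, the case $k=n$ gives $g=0$.

*Step 2: a deviation at the reserve.* Let $2\le k\le\min(\kappa,n-1)$. Take a smooth probability density $\varphi$ with compact support in $(r,1)$. For small $\varepsilon>0$, put $\delta=q(r)\int_{r-\varepsilon}^rF^{k-1}dv$. Let the club give the good to its highest member and buy the winning probability

$$Q(m)=\begin{cases}0& m<r-\varepsilon,\\ q(r)& r-\varepsilon\le m<r,\\ q(m)-\delta\varphi(m)/F(m)^{k-1}& m\ge r.\end{cases}$$

The interim allocation $F^{k-1}Q$ is nondecreasing for small $\varepsilon$. The gain $U-U^*$ lies between $0$ and $\delta$ on $[r-\varepsilon,r]$, and equals $\delta\int_v^1\varphi$ above $r$. So the protocol is truthful and voluntary, and

$$E[U-U^*]=\delta\int\varphi\cdot(F-F(r))\,dv+o(\delta).$$

Averaged over sets of size $k$, the club's expected surplus $E[mQ-\Gamma_k(Q)]$ changes by

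$$k\delta f(r)(r-c_k)+k\delta\int\varphi f\cdot(H_k-v)\,dv+o(\delta).$$

Here we use dominated convergence, since $\Gamma_k$ is locally Lipschitz and almost everywhere differentiable on $(0,1)$.

No set can make a profit, so this change is at most $kE[U-U^*]$. Divide by $k\delta$ and let $\varepsilon\to0$. Since $\varphi$ is arbitrary and $H_k$ is right-continuous,

$$f(v)\big(H_k(v)-v\big)\le F(v)-F(r)+f(r)(c_k-r)\qquad\text{for all }v\in[r,1). \tag{14}$$

At $v=r$ this says $H_k(r)\le c_k$, so the two are equal. By (13),

$$g(r)=(n-k)\sigma. \tag{15}$$

*Step 3: conclusion.* If $\kappa\le n-1$, then (15) holds for both $k=2$ and $k=3$, so $\sigma=0$. Now (13) and (14) with $k=\kappa$ give $g\le\bar g$. For each $k$ from $2$ to $\kappa$, identity (12) applies with $\tau^0=\Gamma_k(0)\le0$. Replacing $g$ by $\bar g$ yields (11).

If $\kappa=n$, then $g=0$, and (15) with $k=2$ gives $\sigma=0$. Identity (12) then gives $\Gamma_2(0)>0$, a contradiction. ∎

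Condition (11) follows from a simple requirement on the agents left outside a club.

**Corollary 2.** *Let $F$ be log-concave. If $(n-\kappa)(1-F(r))\ge3$, then some $r$-auction withstands every set of at most $\kappa$ agents.*

*Proof.* By theorem 1 we may assume $\kappa\ge3$. Let $j=n-\kappa>3$. By (6), $\rho_\kappa fs\le F/j$. Substituting $z=F(v)$, the integral in (11) is at least

$$\int_0^1w(z)\big[(1-1/j)z-F(r)\big]dz,\qquad w(z)=(1-z^k)z^{n-k-2}\,\frac{F(v)}{f(v)}\,\mathbf 1_{z\ge F(r)} .$$

The ratio of $w(z)$ to $(1-z)z^{j-2}$ is nondecreasing. So the mean of $z$ under $w$ is at least its mean under $(1-z)z^{j-2}$, which is $(j-1)/(j+1)$. Finally,

$$\frac{(j-1)^2}{j(j+1)}>1-\frac3j\ge F(r).\qquad∎$$

**Example.** Let valuations be uniform, so that the optimal reserve is $r=1/2$. For every $n$, corollary 2 gives a single revenue-maximizing auction that withstands all clubs leaving out at least six agents.

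One outsider need not be enough. For $n=4$ and $k=\kappa=3$, the integral in (11) is

$$\int_{1/2}^1(1-v^3)\Big(\frac{v-1}{2}+\frac1{32v^3}\Big)dv=-\frac7{640}.$$

No revenue-maximizing auction then withstands all clubs of at most three. In the setting of Che and Kim (2009), a single known outsider suffices. Knowing the club's membership therefore makes a real difference.

## 7 Discussion

### 7.1 Refusals and Threats

Our results rely on a refusing agent obtaining at least $U^*$. They do not cover a coordinator who can commit to punish a refusal, as in Dequiedt (2007). Nor do they cover members who draw adverse conclusions from one, as in Zheng (2019).

Part 1 of theorem 1 also has a reading that does not refer to refusals. Against competitive outsiders, a club of at most $(n+1)/2$ agents that breaks even cannot help any type of any member without hurting another.

### 7.2 Anticipated Clubs

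We have shown that competitive bidding remains an equilibrium when clubs are available. We have not shown that it is the only equilibrium. Outsiders who expect collusion may lower their bids, and we leave open whether such an expectation can sustain small clubs in the sealed-bid auction. The case of agents with different valuation distributions is also open.

### 7.3 Disrupting Bidding Clubs

Theorem 3 gives the auctioneer a simple rule: the price should not rise with the losers' valuations. In a monotone winner-pay auction, any such dependence can be exploited by some pair of agents. Announcing the number of bidders creates this dependence, and so does charging the second-highest bid.

The auction of theorem 4 can withstand larger clubs, but it asks much more of the auctioneer. She must know $F$ and $n$, make transfers with losers, and cancel the sale if an agent fails to report. The first-price auction needs only a reserve price.

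## 8 Conclusion

We have studied hidden, fully enforceable bidding clubs that agents may refuse without penalty. For i.i.d. valuations with a smooth log-concave distribution function and a binding reserve, we have answered three questions.

1. *Which clubs can profit in a sealed-bid first-price auction?* Exactly those with more than $(n+1)/2$ members. In large auctions even these take exponentially little if two agents remain outside.
2. *Does another monotone winner-pay rule with the same allocation offer this protection?* No. Every other such rule can be exploited by some pair of agents.
3. *When can some auction protect the same allocation and revenue from all clubs of at most $\kappa$ agents?* Always for $\kappa=2$, never for $\kappa=n$, and otherwise exactly when (11) holds.
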